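# Sharp Kiefer–Wolfowitz rates for the primitive of a cumulative estimator, with exact asymptotics in regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ estimate the integral of a continuous positive function $f$ on $[0,1]$, and let $D_n$ be the supremum distance between the primitive of $F_n(1)-F_n$ and its least concave majorant. Durot and Lopuhaä proved that $D_n=O_p(n^{-1}\log n)$ when $F_n$ admits an approximation, with error $O_p(n^{-1}\log n)$, by a time-changed Brownian motion or bridge. We show that the best possible rate under their assumptions is $n^{-1}$, and that it is $(n^{-1}\log n)^2$ if the time change is Lipschitz. In equidistant regression with i.i.d. centred errors, $(n/\log n)^2D_n$ converges almost surely to an explicit constant, which is finite if and only if the lower tail of the errors has an exponential moment. Under a Cramér condition on the errors and a Dini–Lipschitz condition on $f$, we obtain a Gumbel limit with explicit norming, also for lattice errors. Finally, we show that the rate $(n^{-1}\log n)^{2/(4-\tau)}$ in the general inequality of Durot and Lopuhaä is attained for $0<\tau\le2$, and we replace the rate in its local version by the optimal one.

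## 1. Introduction

Kiefer and Wolfowitz [11] showed that the empirical distribution function of a sample from a strictly curved concave distribution is much closer to its least concave majorant than to the true distribution function. For the partial sum process in monotone regression, Durot and Tocquet [6] identified $(n^{-1}\log n)^{2/3}$ as the exact order of the corresponding distance. In Wicksell's problem, Wang and Woodroofe [18] obtained the smaller bound $n^{-1}\log n$.

Durot and Lopuhaä [5] placed these rates on one scale. If the increments of an approximating process over a distance $u$ are sub-Gaussian with variance of order $u^\tau$, their bound is $(n^{-1}\log n)^{2/(4-\tau)}$. They applied it with $\tau=2$ to the primitive of a cumulative estimator, for instance in Gaussian regression, and arrived at the rate of [18]. Later work, such as Lopuhaä and Musta [13] and Fang [8], concerns the cumulative estimator itself. For the primitive, we know of no better upper bound than that of [5], and of no lower bound.

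The purpose of this paper is to determine how far these results can be improved. The general rate is sharp for $0<\tau\le 2$, but its consequence for the primitive is not. With a Lipschitz time change, the bound $n^{-1}\log n$ can be squared, and the square is attained. At this order the distance is determined by about $\log n$ consecutive observations, so a Gaussian approximation no longer identifies the constant. We therefore study equidistant regression directly. We find the almost sure limit for every centred i.i.d. error distribution, and the limit distribution under a Cramér condition and a weak smoothness condition on $f$.

Several earlier ideas are involved. Our upper bound uses the fact that violations of monotonicity are short, as do Westling, van der Laan and Carone [19] in their study of isotonic corrections. The almost sure result is a law of Erdős–Rényi type [7]. The Gumbel law is an integrated counterpart of the results of Iglehart [9] and Karlin and Dembo [10] on the largest excursion height of a random walk. The closest probabilistic work concerns the area of one excursion of a walk with negative drift. Its tail exponent, $2\sqrt{Ax}$ in the notation of Section 3, was found by Duffy and Meyn [4], and Perfilev and Wachtel [14] gave exact asymptotics for integer-valued walks. Our problem involves two adjacent areas on opposite sides of a freely chosen level, and our proofs do not use those results. They combine exponential tilting, as in Siegmund and Yakir [15], with a count of exceedances in the spirit of Aldous [1] and Berman [3].

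Section 2 contains the upper and lower bounds in the general setting. Section 3 treats regression, and Section 4 gives an application to smoothing. Proofs are in Section 5.

## 2. Optimal rates in the general setting

### 2.1. The setting

Let $F(t)=\int_0^tf(x)\,dx$ for $t\in[0,1]$, and let $F_n$ be a cadlag estimator of $F$. As in [5], suppose that

$$\sup_{t\in[0,1]}|F_n(t)-F(t)-n^{-1/2}B_n\circ L(t)|=O_p(\gamma_n),\tag{1}$$

where $0\le\gamma_n\to0$, the function $L:[0,1]\to\mathbb R$ is non-decreasing, and $B_n$ is a process on $[L(0),L(1)]$. We use the following conditions, labelled as in [5], with $\tau\in[0,4)$.

**(A1)** $f$ is continuously differentiable and $\max f'<0$.

**(A2)** There are $K_1,K_2>0$ such that, for all $n$, $x$, $u\in(0,1]$ and $v>0$,
$$P\Big(\sup_{|y-x|\le u}|B_n(y)-B_n(x)|>v\Big)\le K_1\exp(-K_2v^2u^{-\tau}).$$

**(A5)** $f$ is continuous and $\mu_0:=\min f>0$.

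Brownian motion and Brownian bridge satisfy (A2) with $\tau=1$. Condition (A3) of [5] follows from (A2), as shown in Section 5.1, and their condition (A4) implies that $L$ is Lipschitz. We do not require $F_n$ to be a step function.

A hat on a cumulative function denotes its least concave majorant on $[0,1]$. Our main object is

$$D_n=\sup_{t\in[0,1]}\{\widehat H_n(t)-H_n(t)\},\qquad H_n(t)=\int_0^t\{F_n(1)-F_n(x)\}\,dx.$$

Corollary 3.5 of [5] gives $D_n=O_p(n^{-1}\log n)$ under (1) and (A5), when $\gamma_n=O(n^{-1}\log n)$ and $B_n$ is Brownian motion or Brownian bridge.

### 2.2. Main results

The improvement starts from a deterministic inequality, in which the departure from monotonicity enters quadratically.

**Lemma 2.1.** *Let $\mu>0$ and $\omega\ge0$. If $F_n(y)-F_n(x)\ge\mu(y-x)-\omega$ for all $x\le y$, then $D_n\le\omega^2/(8\mu)$.*

**Theorem 2.1.** *Assume (1), (A2) and (A5).*

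*(i) We have $D_n=O_p(\gamma_n^2+n^{-1})$.*

*(ii) If $\tau<2$ and $L$ is Lipschitz, then*
$$D_n=O_p\Big(\gamma_n^2+\Big(\frac{\log n}{n}\Big)^{2/(2-\tau)}\Big).$$

Under the assumptions of Corollary 3.5 of [5], this gives $O_p(n^{-1})$, and $O_p((n^{-1}\log n)^2)$ when $L$ is Lipschitz. Neither rate can be improved.

**Theorem 2.2.** *Let $f$ satisfy (A5).*

*(i) Let $B$ be Brownian motion, $L=\mathbf 1_{[1/2,1]}$ and $F_n=F+n^{-1/2}B\circ L$. Then, almost surely,*
$$\liminf_{n\to\infty} nD_n\ge\frac{\min(B(1),0)^2}{8\|f\|_\infty}.$$

*(ii) Let $0<\tau<2$, let $B$ be fractional Brownian motion with Hurst index $\tau/2$, and let $F_n=F+n^{-1/2}B-\gamma_n\mathbf 1_{[1/2,1]}$. Then (1) and (A2) hold with $L(t)=t$, and for some $c>0$,*
$$P\Big(D_n\ge c\gamma_n^2+c\Big(\frac{\log n}{n}\Big)^{2/(2-\tau)}\Big)\to1.$$

### 2.3. The general inequality and its local version

We next consider $\widehat F_n-F_n$. Fix $x_0\in[0,1]$, let $a_n\in[0,1]$, and put

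$$\Delta_n=\sup_{x\in[0,1],\,|x-x_0|\le a_n}\{\widehat F_n(x)-F_n(x)\},\qquad \ell_n=\log\big(e+a_nn^{1/(4-\tau)}\big).$$

**Theorem 2.3.** *Let $f$ satisfy (A1).*

*(i) If (1) and (A2) hold and $L$ is Lipschitz, then $\Delta_n=O_p\big(\gamma_n+(\ell_n/n)^{2/(4-\tau)}\big)$.*

*(ii) If $0<\tau\le2$ and $\ell_n\to\infty$, there are Gaussian processes $B_n$ satisfying (A2), and $c>0$, such that for $F_n=F+n^{-1/2}B_n$,*
$$P\big(\Delta_n\ge c(\ell_n/n)^{2/(4-\tau)}\big)\to1.$$

*(iii) If (A2) holds with $\tau>2$, the paths of $B_n$ are almost surely constant.*

With $a_n=1$, this shows that Theorem 2.1 of [5] is sharp for $0<\tau\le2$. Their local Theorem 2.5 is not. For $a_n=(n^{-1}\log n)^{1/(4-\tau)}$, it multiplies $n^{-2/(4-\tau)}$ by $(\log n)^{\tau/(8-2\tau)}$, whereas the optimal factor is $(\log\log n)^{2/(4-\tau)}$.

Part (iii) explains why the general inequality misses the rate for the primitive. Second differences of integrated Brownian motion at lag $u$ have variance of order $u^3$, and $\tau=3$ would indeed give $(n^{-1}\log n)^2$. But (A2) concerns first differences, and no nonconstant process satisfies it with $\tau=3$.

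## 3. Exact asymptotics in regression

Throughout this section,

$$Y_i=f(i/n)+\epsilon_i,\qquad F_n(t)=\frac1n\sum_{1\le i\le nt}Y_i,\tag{2}$$

where $f$ satisfies (A5) and $\epsilon_1,\epsilon_2,\ldots$ are i.i.d. with mean zero. Define

$$\kappa(v)=\log Ee^{-v\epsilon_1},\qquad A(\mu)=\int_0^\infty(\mu v-\kappa(v))_+\,dv\in[0,\infty],\qquad A_0=A(\mu_0).$$

### 3.1. The almost sure limit

**Theorem 3.1.** *In model (2), with the conventions $1/0=\infty$ and $1/\infty=0$,*
$$\Big(\frac n{\log n}\Big)^2D_n\longrightarrow\frac1{16A_0}\qquad\text{almost surely}.$$
*In particular, $D_n=O_p((n^{-1}\log n)^2)$ if and only if $Ee^{-v\epsilon_1}<\infty$ for some $v>0$.*

For $N(0,\sigma^2)$ errors, the example given in [5], we have $A_0=2\mu_0^3/(3\sigma^4)$. Hence

$$D_n\sim\frac{3\sigma^4}{32\mu_0^3}\Big(\frac{\log n}n\Big)^2\qquad\text{almost surely}.$$

### 3.2. The limit distribution

We need two further conditions.

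**(B1)** $\sup_{|x-y|\le\delta}|f(x)-f(y)|=o(1/\log(1/\delta))$ as $\delta\downarrow0$.

**(B2)** $Ee^{v\epsilon_1}<\infty$ for some $v>0$, and $\mu_0v_0<\kappa(v_0)<\infty$ for some $v_0>0$.

Every Hölder continuous function satisfies (B1). Condition (B2) holds, for instance, if the moment generating function is everywhere finite and $P(\epsilon_1<-\mu_0)>0$. Under (B2), the equation $\kappa(\theta)=\mu_0\theta$ has a unique positive root $\theta_0$, and $0<A_0<\infty$.

**Theorem 3.2.** *In model (2), assume (B1) and (B2). For large $n$, let $b_n$ be the unique positive solution of*
$$\frac{\theta_0\mu_0}{\pi}\,\frac n{\log n}\int_0^1\exp\big\{-4b_n\sqrt{A(f(t))}\big\}\,dt=1.\tag{3}$$
*Then, for every $y\in\mathbb R$,*
$$P\Big(4\sqrt{A_0}\,\big(n\sqrt{D_n}-b_n\big)\le y\Big)\longrightarrow\exp(-e^{-y}).$$

For constant $f$, equation (3) gives

$$4\sqrt{A_0}\,b_n=\log n-\log\log n+\log\frac{\theta_0\mu_0}\pi.$$

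If instead $f$ satisfies (A1), Laplace's method and the identity $A'(\mu_0)=\theta_0^2/2$ give

$$4\sqrt{A_0}\,b_n=\log n-2\log\log n+\log\frac{4A_0\mu_0}{\pi\theta_0|f'(1)|}+o(1).$$

### 3.3. Discussion

The constant in Theorem 3.1 cannot be recovered from (1). Let $f$ be Lipschitz and $\sigma\le\mu_0$. By [12], Gaussian errors with variance $\sigma^2$ and symmetric errors with values $\pm\sigma$ both satisfy (1) with Brownian motion, $L(t)=\sigma^2t$ and $\gamma_n=n^{-1}\log n$. In the first case the limit is positive. In the second, $F_n$ is non-decreasing and $D_n=0$.

Theorem 3.2 needs no non-lattice condition, unlike the Gumbel law for the largest excursion height [9, 10]. The reason is that integration gives the observations slowly varying weights, which remove lattice effects.

We do not determine the limit distribution when (B2) fails. Our results also make no claim about Wicksell's problem, where the naive estimator of the decreasing function is unbounded and (1) does not apply to it.

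## 4. Estimating a smooth positive function

Let $K$ be a twice continuously differentiable probability density on $\mathbb R$, supported on $[-1,1]$, and put $K_h(x)=K(x/h)/h$. Write $\widehat S_n$ for the slope of $\widehat H_n$. For $t\in[h,1-h]$, define

$$\widetilde f_n(t)=\int K_h(t-x)\,dF_n(x),\qquad f_n^+(t)=-\int K_h(t-x)\,d\widehat S_n(x).$$

The second estimator is always nonnegative. It is the analogue of the smoothed isotonic derivative estimator in [18].

**Corollary 4.1.** *Assume (1) with $\gamma_n=O(n^{-1}\log n)$ and $L$ Lipschitz, (A2) with $\tau=1$, and (A5). For bandwidths $h=h_n\in(0,1/2)$,*
$$\sup_{t\in[h,1-h]}|f_n^+(t)-\widetilde f_n(t)|=O_p\Big(\Big(\frac{\log n}{nh}\Big)^2\Big).$$

The difference is therefore $o_p((nh)^{-1/2})$ as soon as $nh/(\log n)^{4/3}\to\infty$. The bound $D_n=O_p(n^{-1}\log n)$ yields this conclusion only when $nh^3/(\log n)^2\to\infty$.

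## 5. Proofs

The letters $c$ and $C$ denote positive constants whose values may vary.

### 5.1. Proofs for Section 2

Since $B_n$ has a bounded domain, the triangle inequality extends (A2) to all $u>0$, with other constants. Splitting $z\ge u$ into dyadic intervals then gives

$$P\Big(\sup_{z\ge u}\{B_n(x-z)-B_n(x)-vz^2\}>0\Big)\le 1\wedge C\sum_{k\ge0}e^{-c2^{k(4-\tau)}v^2u^{4-\tau}}\le Ce^{-cv^2u^{4-\tau}}.$$

This is condition (A3) of [5], so our examples satisfy that condition too.

**Proof of Lemma 2.1.** The chord of $H_n$ over $[x-s,x+t]$ exceeds $H_n(x)$ at $x$ by

$$\frac{st}{s+t}\Big(\frac1s\int_{x-s}^xF_n-\frac1t\int_x^{x+t}F_n\Big).\tag{4}$$

Thus $D_n$ is the supremum of the positive part of (4). By assumption, the bracket is at most $\omega-\mu(s+t)/2$. Since $st/(s+t)\le(s+t)/4$, we obtain $D_n\le\sup_{z\ge0}z(\omega-\mu z/2)/4=\omega^2/(8\mu)$. ∎

**Lemma 5.1.** *Assume (A2), let $L$ be Lipschitz, and put $M_n=n^{-1/2}B_n\circ L$. Let $p>\tau/2$, $l_n\ge1$ and $\delta_n=(l_n/n)^{1/(2p-\tau)}$. If $I_n\subset[0,1]$ are intervals of length $O(\delta_ne^{Cl_n})$, then for every $c_0>0$,*
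$$\sup_{x\in I_n,\ y\in[0,1]}\big\{|M_n(y)-M_n(x)|-c_0|y-x|^p\big\}=O_p(\delta_n^p).$$

**Proof.** Fix $p'\in(\tau/2,p)$. Cover $I_n$ by $O(e^{Cl_n})$ intervals of radius $\delta_n$ with centres $x_m\in I_n$. By (A2), the probability that

$$\sup_{|y-x_m|\le k\delta_n}|M_n(y)-M_n(x_m)|>Tk^{p'}\delta_n^p$$

for some $m$ and some integer $k\ge1$ is at most $Ce^{Cl_n}\sum_k\exp(-cT^2k^{2p'-\tau}l_n)$. This tends to zero as $T\to\infty$, uniformly in $n$. On the complementary event, the supremum in the lemma is at most $\delta_n^p\sup_{z\ge0}\{2T(z+2)^{p'}-c_0z^p\}$. ∎

**Proof of Theorem 2.1.** For (i), use Lemma 2.1 with $\mu=\mu_0$ and $\omega$ equal to the oscillation of $F_n-F$. By (1) and (A2), this is $O_p(\gamma_n+n^{-1/2})$.

For (ii), use $\mu=\mu_0/2$ and
$$\omega=2\|F_n-F-M_n\|_\infty+\sup_{x,y}\{|M_n(y)-M_n(x)|-\mu_0|y-x|/2\}.$$
Lemma 5.1 with $p=1$ and $l_n=\log n$ gives $\omega=O_p(\gamma_n+(n^{-1}\log n)^{1/(2-\tau)})$. ∎

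The lower bounds use Berman's theorem [2]: if a stationary standard Gaussian sequence has covariances $o(1/\log k)$ at lag $k$, then the maximum of $N$ consecutive terms, divided by $\sqrt{2\log N}$, tends to one in probability. Fractional Brownian motion of index $\tau/2$ satisfies (A2), by stationarity of increments, self-similarity and the Gaussian tail of its supremum on $[-1,1]$.

**Proof of Theorem 2.2.** Take $s=t=h$ in (4). The contribution of $F$ to the bracket is at least $-\|f\|_\infty h$. A downward jump of size $a$ at $x$ contributes $a$. Choosing $x=1/2$, $a=-n^{-1/2}B(1)$ and $h=a/(2\|f\|_\infty)$ on the event $B(1)<0$ proves (i).

For (ii), let $\delta=(n^{-1}\log n)^{1/(2-\tau)}$ and $h=\eta\delta$ with $\eta>0$ fixed. The variables
$$\xi_k=h^{-1-\tau/2}\Big(\int_{(k-1)h}^{kh}B-\int_{kh}^{(k+1)h}B\Big)$$
form a nondegenerate centred stationary Gaussian sequence. Its law does not depend on $h$, and its covariances are $O(k^{\tau-2})$. Use the points $x=kh$ with $(k+1)h\le1/2$. With probability tending to one,

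$$D_n\ge\frac h2\big(cn^{-1/2}h^{\tau/2}\sqrt{\log n}-\|f\|_\infty h\big)=\frac{\eta\delta^2}2\big(c\eta^{\tau/2}-\|f\|_\infty\eta\big),$$

where $c$ does not depend on $\eta$. For small $\eta$ this is a positive multiple of $\delta^2$, which suffices when $\gamma_n\le\delta$.

When $\gamma_n>\delta$, take $x=1/2$ and $h=\gamma_n/(2\|f\|_\infty)$. The bracket in (4) is at least $\gamma_n/2-O_p(n^{-1/2}\gamma_n^{\tau/2})$, and $n^{-1/2}\gamma_n^{\tau/2}\le\gamma_n/\sqrt{\log n}$. Hence $D_n\ge c\gamma_n^2$ with probability tending to one. ∎

**Proof of Theorem 2.3.** (i) Taking the least concave majorant is a contraction in the supremum norm. At a cost of $O_p(\gamma_n)$, we may therefore assume $F_n=F+M_n$. By (A1), $F(y)\le F(x)+f(x)(y-x)-c(y-x)^2$. Majorizing $F_n$ by a line of slope $f(x)$ gives

$$\widehat F_n(x)-F_n(x)\le\sup_y\{M_n(y)-M_n(x)-c(y-x)^2\}.$$

Apply Lemma 5.1 with $p=2$ and $l_n=\ell_n$.

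(ii) Put $\delta=(\ell_n/n)^{1/(4-\tau)}$ and $h=\eta\delta$. For $\tau<2$, let $B_n$ be fractional Brownian motion of index $\tau/2$. For $\tau=2$, let $B_n$ interpolate linearly between the values $B_n(kh)=h\zeta_k$, where the $\zeta_k$ are i.i.d. standard normal.

To verify (A2) in the latter case, put $m=\max(1,u/h)$. The oscillation on $[x-u,x+u]$ is at most $Cu/m$ times the largest of at most $Cm$ variables $|\zeta_k|$. It exceeds $v$ with probability at most $Cm\exp(-cm^2v^2/u^2)$. For $v\ge u$ this is at most $C\exp(-cv^2/(2u^2))$, and for $v<u$ the required bound is trivial.

In both cases,
$$\xi_k=h^{-\tau/2}\big\{\tfrac12B_n((k-1)h)+\tfrac12B_n((k+1)h)-B_n(kh)\big\}$$
is a stationary Gaussian sequence with a fixed law, to which Berman's theorem applies after standardization. The window contains $N$ consecutive interior points $kh$, with $\log N\sim\ell_n$. Thus, with probability tending to one,

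$$\Delta_n\ge cn^{-1/2}h^{\tau/2}\sqrt{\ell_n}-Ch^2=\delta^2(c\eta^{\tau/2}-C\eta^2).$$

Choose $\eta$ small.

(iii) Divide the domain into $N$ equal intervals. By (A2), the expected oscillation on each is $O(N^{-\tau/2})$. The expected oscillation on the whole domain is then $O(N^{1-\tau/2})$, which tends to zero. ∎

### 5.2. Proof of Theorem 3.1

For a triple of integers $w=(i,j,k)$ with $i<j<k$, write $s=j-i$ and $t=k-j$, and call $j$ its *centre*. Let $\Lambda_w$ be the tent function that vanishes outside $(i,k)$, equals one at $j$, and is linear on $[i,j]$ and $[j,k]$. For a sequence $(X_l)$ and a level $d>0$, put

$$T_w=\sum_l\Lambda_w(l)X_l,\qquad Z_w=T_w-\frac ds-\frac dt.$$

The function $H_n$ is linear between the points $l/n$. With $X_l=-Y_l$, formula (4) therefore gives

$$n^2D_n=\max_{0\le i<j<k\le n}\Big(\frac{st}{s+t}T_w\Big)_+,\qquad\{n^2D_n>d\}=\Big\{\max_{0\le i<j<k\le n}Z_w>0\Big\}.\tag{5}$$

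Both $T_w$ and $Z_w$ are non-decreasing in every $X_l$. This lets us compare $f$ with constants. Extend the errors to an i.i.d. sequence indexed by $\mathbb Z$.

*Upper bound.* We may assume $A_0>0$. Take $X_l=-\mu_0-\epsilon_l\ge-Y_l$, with cumulant generating function $\psi(v)=\kappa(v)-\mu_0v$. Choose $v>0$ with $\psi(v)<0$, and let $a=-\int_0^v\psi>0$. On $[0,v]$ the function $\psi$ is continuous and convex, hence of bounded variation. Comparing sums with integrals yields

$$Ee^{vZ_w}\le C\exp\Big\{-\Big(\frac{as}v+\frac{vd}s\Big)-\Big(\frac{at}v+\frac{vd}t\Big)\Big\}.$$

Let $G_j$ be the supremum of $stT_w/(s+t)$ over all triples with centre $j$. Since $as/v+vd/s\ge\max(2\sqrt{ad},as/v)$, summation over $s$ and $t$ gives

$$P(G_j>d)\le Cd\,e^{-4\sqrt{ad}},\qquad d\ge1.$$

Each $G_j$ is thus finite, and the Borel–Cantelli lemma gives $\limsup_jG_j/(\log j)^2\le1/(16a)$ almost surely. Now use $n^2D_n\le\max_{1\le j\le n}(G_j)_+$, and choose $v$ so that $a\uparrow A_0$.

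*Lower bound.* If $P(X_0>0)=0$, then $A_0=\infty$ and there is nothing to prove. Otherwise, take $\eta\in(0,1)$ with $P(X_0>\eta)>0$, and put $X_l^\eta=\min(X_l-\eta,1/\eta)$. There is an interval $I$ of positive length on which $f\le\mu_0+\eta$. For $l/n\in I$ we have $-Y_l\ge X_l^\eta$.

The cumulant generating function $\psi_\eta$ of $X_0^\eta$ is finite on $[0,\infty)$ and has a positive root $\theta$. Set $a=-\int_0^\theta\psi_\eta\in(0,\infty)$. As $\eta\downarrow0$, monotone convergence gives $\psi_\eta\uparrow\psi$ and $a\downarrow A_0$.

Consider $T=\sum_l\Lambda_w(l)X_l^\eta$ with $s=t\to\infty$, and let $P^*$ have density proportional to $e^{\theta T}$. Riemann sums and integration by parts give

$$\log Ee^{\theta T}=-\frac{2as}\theta+o(s),\qquad E^*T=2s\int_0^1x\psi_\eta'(\theta x)\,dx+o(s)=\frac{2as}{\theta^2}+o(s).$$

Also $\operatorname{Var}^*T=O(s)$, because $z^2e^{\theta z}$ is bounded for $z\le1/\eta$. Hence $T$ lies within $o(s)$ of $2as/\theta^2$ with $P^*$-probability tending to one. Changing back to $P$ on this event gives

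$$P\Big(\frac s2T\ge(1-o(1))\frac{as^2}{\theta^2}\Big)\ge\exp\Big\{-\frac{4as}\theta-o(s)\Big\}.$$

Choose $s\sim(1-\eta)\theta\log n/(4a)$, so that the right side is $n^{-1+\eta+o(1)}$. The interval $nI$ contains at least $cn/\log n$ tents with disjoint supports. The probability that the displayed event fails for all of them is at most $\exp(-n^{\eta+o(1)})$, which is summable. By (5),

$$\liminf_n\,(n/\log n)^2D_n\ge\frac{(1-\eta)^2}{16a}\qquad\text{almost surely}.$$

Let $\eta\downarrow0$.

Finally, if $\kappa$ is finite at some positive point, then $\kappa(v)=o(v)$ as $v\downarrow0$, so $A_0>0$. Otherwise $A_0=0$. ∎

### 5.3. Proof of Theorem 3.2

We first treat a constant regression function on one block. We compute the expected number of triples at which $Z_w$ exceeds a given level. We then show that this number is essentially a deterministic function of $\max_wZ_w$, and invert the resulting relation.

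Choose $\mu_1>\mu_0$ with $\mu_1v_0<\kappa(v_0)$. For $\mu\in[\mu_0,\mu_1]$, let $X_l=-\mu-\epsilon_l$ and $\psi(v)=\kappa(v)-\mu v$. Let $\theta$ be the positive root of $\psi$, and put $A=A(\mu)=-\int_0^\theta\psi$ and $\nu=\psi'(\theta)>0$. By (B2), $\psi$ is smooth and has positive second derivative on a neighbourhood of $[0,\theta]$. The numbers $\theta$, $A$ and $\nu$ depend smoothly on $\mu$. All estimates below are uniform in $\mu\in[\mu_0,\mu_1]$ as $d\to\infty$.

Since $\psi(0)=\psi(\theta)=0$,

$$\int_0^1\psi'(\theta x)\,dx=0,\qquad\int_0^1x\psi'(\theta x)\,dx=\frac A{\theta^2},\qquad\int_0^1x^2\psi''(\theta x)\,dx=\frac\nu\theta-\frac{2A}{\theta^3}.\tag{6}$$

Put

$$r=\theta\sqrt{d/A},\qquad u=\sqrt{Ad}=rA/\theta,\qquad\rho=\sqrt r\log r,\qquad R=\sqrt r(\log r)^2.$$

With $q=\lceil d\rceil$ and $J=\lceil d^3\rceil$, define

$$W=\{w:1\le j\le J,\ 1\le s,t\le q\},\qquad Z^*=\max_{w\in W}Z_w,\qquad N(x)=\#\{w\in W:Z_w>x\}.$$

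**Proposition 5.1.** *Under (B2), uniformly in $\mu\in[\mu_0,\mu_1]$,*
$$P(Z^*>0)\sim J\lambda(\mu,d),\qquad\text{where }\lambda(\mu,d)=\frac{\theta\mu}{4\pi u}e^{-4u}.$$

Let $e_w=Ee^{\theta Z_w}$, and let $P_w$ have density $e^{\theta Z_w}/e_w$. Under $P_w$ the $X_l$ are independent, with means $\psi'(\theta\Lambda_w(l))$, variances $\psi''(\theta\Lambda_w(l))$ and uniformly exponential tails. The trapezoidal rule gives

$$\log e_w=-\frac{A(s+t)}\theta-\frac{\theta d}s-\frac{\theta d}t+O\Big(\frac1s+\frac1t\Big),$$

that is,

$$e_w=e^{-4u}\exp\Big\{-\frac A\theta\Big(\frac{(s-r)^2}s+\frac{(t-r)^2}t\Big)+O\Big(\frac1s+\frac1t\Big)\Big\}.\tag{7}$$

Call a quantity *negligible* if it is $O(r^{-p}e^{-4u})$ for every $p$. Call $w$ *typical* if $|s-r|\le\rho$ and $|t-r|\le\rho$. By (7), for a fixed centre, the sum of $e_w$ over atypical triples is negligible, and

$$\sum_{s,t\ge1}e_w\sim\frac{\pi r^2}ue^{-4u}.\tag{8}$$

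The size of $W$ is polynomial in $r$. Uniformly negligible bounds therefore remain negligible after summation over $W$ or $W^2$.

**Lemma 5.2.** *Let*
$$\overline N=J\,\frac{\sqrt\pi\,r^{3/2}}{2u\sqrt{\theta\nu}}\,e^{-4u}.$$
*Then $EN(x)\sim\overline Ne^{-\theta x}$ for each fixed $x$, and $EN(x)\le C\overline Ne^{-\theta x}$ for all $x$.*

**Proof.** Atypical triples can be discarded, because $P(Z_w>x)\le e_we^{-\theta x}$. For typical $w$, (6) shows that the mean and variance of $Z_w$ under $P_w$ satisfy

$$m_w=\frac A{\theta^2}\Big(s-\frac{r^2}s+t-\frac{r^2}t\Big)+O(1)=\frac{2A}{\theta^2}(s+t-2r)+o(\sqrt r),\qquad\sigma_w^2\sim r\Big(\frac{2\nu}\theta-\frac{4A}{\theta^3}\Big).$$

The last bracket is positive by (6).

We need a local limit theorem, which we prove by Stone's smoothing method [16]. The tilted laws have variances bounded below and bounded third absolute moments. There is thus $z_0>0$ such that $|E_we^{\mathrm izX_l}|\le e^{-cz^2}$ for $|z|\le z_0$ and all $l$.

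Fix $z_1>0$. In the characteristic function of $Z_w$, retain only the factors with $\Lambda_w(l)\le z_0/z_1$, and bound the others by one. The sum of $\Lambda_w(l)^2$ over the retained indices is of order $r$. Hence

$$|E_we^{\mathrm izZ_w}|\le\exp\{-c(z_1)rz^2\},\qquad|z|\le z_1.$$

This bound holds for lattice errors as well.

Let $g$ be continuous and integrable, with compactly supported Fourier transform, and let $\phi$ be the standard normal density. Fourier inversion, Lyapunov's central limit theorem and dominated convergence give

$$\sup_x\Big|\sigma_wE_wg(Z_w-x)-\phi\Big(\frac{x-m_w}{\sigma_w}\Big)\int g\Big|\to0,$$

uniformly over typical $w$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close [17]. The same relation therefore holds for these indicators. In particular, $\sup_xP_w(x<Z_w\le x+1)\le Cr^{-1/2}$.

Now $P(Z_w>x)=e_wE_w[e^{-\theta Z_w};Z_w>x]$. This is at most $Cr^{-1/2}e_we^{-\theta x}$, which together with (8) proves the upper bound. For fixed $x$, approximation by step functions gives

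$$P(Z_w>x)=\frac{e_we^{-\theta x}}{\theta\sigma_w}\{\phi(m_w/\sigma_w)+o(1)\}.$$

Give the typical pairs $(s,t)$ probabilities proportional to $e_w$. By (7), $(s-r)/\sqrt r$ and $(t-r)/\sqrt r$ are then asymptotically independent $N(0,\theta/(2A))$ variables. So $m_w/\sqrt r$ is asymptotically $N(0,4A/\theta^3)$. Convolving the two normal densities shows that the weighted average of $\sigma_w^{-1}\phi(m_w/\sigma_w)$ is asymptotic to $(4\pi r\nu/\theta)^{-1/2}$. Multiplying by (8) and by $Je^{-\theta x}/\theta$ proves the lemma. ∎

**Lemma 5.3.** *Let $V=8\pi/(3\mu\sqrt\nu)$. There are events $\Omega\supset\{N(-1)=0\}$ and numbers $\delta_r\to0$ such that*
$$E[N(-1);\Omega^c]=O(r^3e^{-4u}),\tag{9}$$
*and, on $\Omega$, for all $x\ge-1$,*
$$Vr^{3/2}(Z^*-x-\delta_r)_+^{3/2}\le N(x)\le Vr^{3/2}(Z^*-x+\delta_r)_+^{3/2}.\tag{10}$$

**Proof.** Call $w\in W$ an *exceedance* if $Z_w>-1$, and write $|\cdot|$ for the maximum norm on triples. By Markov's inequality and (7), outside an event of negligible probability, all exceedances are typical and $Z^*\le(\log r)^2$.

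*Step 1: exceedances are close together.* Let $w,w'$ be typical, with $|w-w'|>R$. Their centres satisfy $|j-j'|>R-2\rho$. Write $\Lambda_j^0(l)=(1-|l-j|/r)_+$. In $\ell^2(\mathbb Z)$,

$$\|\Lambda_w-\Lambda_j^0\|\le C\rho/\sqrt r,\qquad\|\Lambda_j^0-\Lambda_{j'}^0\|\ge c\min(|j-j'|,r)/\sqrt r.$$

For the second inequality with $j<j'$, it suffices to consider $l\in[j-r/2,j]$. It follows that $\|\Lambda_w-\Lambda_{w'}\|\ge c(\log r)^2$. Since $\psi''\ge c$ on $[0,\theta]$,

$$P(Z_w>-1,\ Z_{w'}>-1)\le e^\theta Ee^{\theta(Z_w+Z_{w'})/2}\le e^\theta\sqrt{e_we_{w'}}\,e^{-c\|\Lambda_w-\Lambda_{w'}\|^2}.$$

This is negligible. Outside an event of negligible probability, any two exceedances are therefore within distance $R$.

*Step 2: a quadratic expansion.* Fix a typical $w=(i,j,k)$. Define $U$ on $\mathbb Z$ by $U(j)=U(j+1)=0$ and $U(l+1)-2U(l)+U(l-1)=X_l$. Summation by parts shows that, for every triple $w'=(i',j',k')$,

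$$Z_{w'}=\frac{U(i')-U(j')-d}{j'-i'}+\frac{U(k')-U(j')-d}{k'-j'}.\tag{11}$$

Put

$$\alpha=\frac{U(i)-d}s=\sum_{i<l\le j}\Lambda_w(l)X_l-\frac ds,\qquad\alpha'=U(i+1)-U(i)=-\sum_{i<l\le j}X_l,$$

$$\beta=\frac{U(k)-d}t=\sum_{j<l<k}\Lambda_w(l)X_l-\frac dt,\qquad\beta'=U(k+1)-U(k)=\sum_{j<l\le k}X_l.$$

By (6), all four have $P_w$-mean $O(\rho)$. Bernstein's inequality shows that the following two statements hold except with $P_w$-probability $O(e^{-c(\log r)^2})$:

- all four variables are at most $C\rho$ in absolute value;
- every sum of $X_l-E_wX_l$ over an interval lying within $R+1$ of $i$, $j$ or $k$ is at most $\sqrt R\log r$ in absolute value.

Within these neighbourhoods, $E_wX_l=-\mu+O(R/r)$ near $i$ and $k$, and $E_wX_l=\nu+O(R/r)$ near $j$. We also have $R^{3/2}\log r+R^3/r=O(r^{4/5})$. Summing twice therefore gives, for integers $|p|\le R$,

$$\begin{aligned}U(i+p)&=U(i)+p\alpha'-\mu p^2/2+O(r^{4/5}),\\U(j+p)&=\nu p^2/2+O(r^{4/5}),\\U(k+p)&=U(k)+p\beta'-\mu p^2/2+O(r^{4/5}).\end{aligned}$$

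For $w'=w+(p_1,p_2,p_3)$ with $|w'-w|\le R$, the two terms in (11) become

$$\alpha+\frac{\alpha(p_1-p_2)+\alpha'p_1-\mu p_1^2/2-\nu p_2^2/2+O(r^{4/5})}{s+p_2-p_1},$$

$$\beta+\frac{\beta(p_2-p_3)+\beta'p_3-\mu p_3^2/2-\nu p_2^2/2+O(r^{4/5})}{t+p_3-p_2}.$$

The numerators are $O(R^2)$, so replacing the denominators by $r$ costs $O(R^3/r^2)$. With $y=(w'-w)/\sqrt r$, we obtain

$$Z_{w'}=Z_w+\langle\xi,y\rangle-Q(y)+O(r^{-1/5}),\qquad Q(y)=\frac\mu2y_1^2+\nu y_2^2+\frac\mu2y_3^2,\tag{12}$$

where $\xi=r^{-1/2}(\alpha+\alpha',\,\beta-\alpha,\,\beta'-\beta)$. The error bound is deterministic and uniform in $|w'-w|\le R$.

For any event $\mathcal E$, we have $P(Z_w>-1,\mathcal E)\le e^\theta e_wP_w(\mathcal E)$. Hence (12) holds at every exceedance, outside an event of negligible probability.

*Step 3: the event $\Omega$.* Let $\Omega_1$ be the event that $Z^*\le(\log r)^2$ and that all exceedances are typical, lie within $R$ of each other and satisfy (12). Let $\Omega_2$ be the event that no exceedance has its centre within $R$ of $1$ or $J$. Put $\Omega=\Omega_1\cap\Omega_2$.

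The expectation $E[N(-1);\Omega_1^c]$ is negligible. On $\Omega_1$ we have $N(-1)\le CR^3$. By stationarity and Lemma 5.2, $P(\Omega_2^c)\le CR\overline N/J$. Since $R^4\overline N/J=O(r^3e^{-4u})$, this proves (9).

*Step 4: counting.* If $Z^*\le-1$, then (10) is trivial. Otherwise, work on $\Omega$ and let $w$ be a maximizer. The cube $\{w':|w'-w|\le R\}$ is contained in $W$ and contains all exceedances.

Apply (12) with $w'-w$ equal to $\pm\lceil r^{2/5}\rceil$ times a coordinate vector. Since $Z_{w'}\le Z_w$, we get $|\xi|=O(r^{-1/10})$. As $|y|\le(\log r)^2$ on the cube,

$$Z_{w'}=Z^*-Q(y)+o(1)$$

uniformly there, with a deterministic error bound.

For $x\ge-1$, the ellipsoid $\{Q\le Z^*-x+1\}$ has diameter $O(\log r)$, so it lies inside the rescaled cube. On each cell of the lattice $r^{-1/2}\mathbb Z^3$ meeting this cube, $Q$ varies by $o(1)$. Finally, $\{Q<a\}$ has volume $Va_+^{3/2}$. Comparing the number of lattice points with volumes gives (10). ∎

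**Proof of Proposition 5.1.** By compactness, it suffices to consider sequences along which $\mu$ converges. In the limits below, $\theta$ denotes its limiting value. Write $\lambda=\lambda(\mu,d)$. Direct calculation gives

$$\overline N=J\lambda\,Vr^{3/2}\,\Gamma(5/2)\,\theta^{-3/2}.$$

Moreover, $J\lambda$ is of order $r^5e^{-4u}$. Thus (9) gives $P(\Omega^c)\le E[N(-1);\Omega^c]=o(J\lambda)$.

Define the non-increasing function $p_r(y)=P(Z^*>y,\Omega)/(J\lambda)$, and let

$$I_r(x)=\int_x^\infty(y-x)^{1/2}p_r(y)\,dy=\frac{2}{3J\lambda}E\big[(Z^*-x)_+^{3/2};\Omega\big].$$

For $x\ge-1/2$ and large $r$, (10) implies

$$E[N(x+\delta_r);\Omega]\le Vr^{3/2}E\big[(Z^*-x)_+^{3/2};\Omega\big]\le EN(x-\delta_r).$$

By Lemma 5.2, (9) and the monotonicity of $N$,

$$I_r(x)\to\Gamma(3/2)\theta^{-3/2}e^{-\theta x},\qquad I_r(x)\le Ce^{-cx}.$$

Fubini's theorem gives

$$\int_x^\infty(z-x)^{-1/2}I_r(z)\,dz=\Gamma(1/2)\Gamma(3/2)\int_x^\infty(y-x)p_r(y)\,dy.$$

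Dominated convergence on the left now yields

$$\int_x^\infty(y-x)p_r(y)\,dy\to\theta^{-2}e^{-\theta x},\qquad x\ge-1/2.$$

These functions of $x$ are convex and their limit is smooth, so their derivatives converge. That is, $\int_x^\infty p_r\to\theta^{-1}e^{-\theta x}$ for $x>-1/2$. The latter functions are again convex, so $p_r(x)\to e^{-\theta x}$. Take $x=0$ and use $P(\Omega^c)=o(J\lambda)$. ∎

**Proof of Theorem 3.2.** The function $A$ is continuous at $\mu_0$, and $A(\mu')>A_0$ for $\mu'>\mu_0$. Each set $\{f\le\mu'\}$ with $\mu'>\mu_0$ has positive measure. Equation (3) therefore implies $4\sqrt{A_0}\,b_n\sim\log n$.

Fix $y$ and put $d=(b_n+y/(4\sqrt{A_0}))^2$. For fixed $\mu'>\mu_0$ and every $p$,

$$n(\log n)^pe^{-4\sqrt{A(\mu')d}}\to0,\qquad\text{whereas}\qquad\lambda(\mu_0,d)=n^{-1+o(1)}.\tag{13}$$

Thus the set $\{f>\mu'\}$ contributes $o(1)$ to the left sides of (3) and of (14) below. On $\{f\le\mu'\}$, the ratio of their integrands, including the prefactors, tends uniformly to $e^{-y}$ as $n\to\infty$ and then $\mu'\downarrow\mu_0$. Hence

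$$n\int_{\{f\le\mu_1\}}\lambda(f(t),d)\,dt\to e^{-y}.\tag{14}$$

Return to (5), with $X_l=-Y_l$. By monotonicity and (7) at $\mu_0$, the probability that $Z_w>0$ for some triple with $s>q$ or $t>q$ is at most $Cnre^{-cq}$. This tends to zero, since $q$ is of order $(\log n)^2$. We discard these triples.

If $f(l/n)\ge\mu$ at all design points with $|l-j|\le q$, for some $\mu\in[\mu_0,\mu_1]$, then (8) gives

$$P(Z_w>0\text{ for some remaining triple with centre }j)\le Cd\,\lambda(\mu,d).\tag{15}$$

Divide $\{1,\ldots,n\}$ into consecutive cells of $J+2q$ integers and a shorter remainder. Call the middle $J$ integers of a cell its *core*. By (13) and (15), centres in the remainder contribute probability $o(1)$.

By (B1), $f(\cdot/n)$ oscillates by $o(1/\log n)$ on each cell enlarged by $q$ on both sides. If it exceeds $\mu_1$ somewhere on an enlarged cell, it exceeds $(\mu_0+\mu_1)/2$ throughout. By (13) and (15), all such cells together contribute $o(1)$.

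Consider any other cell. On $[\mu_0,\mu_1]$ we have $\partial_\mu\log\lambda(\mu,d)=O(\log n)$, so $\lambda(f(t),d)$ varies by a factor $1+o(1)$ on the enlarged cell. Compare $f$ with its minimum and maximum there, and apply Proposition 5.1. The probability that $Z_w>0$ for some triple centred in the core is

$$(1+o(1))J\lambda(f(t),d),$$

uniformly over these cells and over $nt$ in the cell. By (15), the other centres in the cell contribute at most $Cqd\,\lambda(f(t),d)=o(J\lambda(f(t),d))$.

The events attached to different cores are independent, because each depends only on the observations in its own cell. Their probabilities tend to zero uniformly. By (13) and (14), the sum of these probabilities tends to $e^{-y}$. Consequently $P(n^2D_n\le d)\to\exp(-e^{-y})$. ∎

### 5.4. Proof of Corollary 4.1

Two integrations by parts, as in [18], give

$$f_n^+(t)-\widetilde f_n(t)=-\int K_h''(t-x)\{\widehat H_n(x)-H_n(x)\}\,dx.$$

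The absolute value is at most $h^{-2}D_n\int|K''|$. Apply Theorem 2.1(ii). ∎
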